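# Optimal Generalization Bounds for Rounded Gradient Methods via Lebesgue's Covering Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite precision can replace injected noise in trajectory-based generalization bounds. Luo, Luo and Li (2022) showed this for floored GD and SGD, which round only the difference from the gradient of a prior subset. They asked whether the whole gradient can be rounded instead, and whether this gives tighter bounds. In this paper, we determine the best bound that any deterministic rounding of the batch gradient can have. Let $n$ be the sample size, $b$ the batch size, $T$ the number of steps, and $\kappa$ the largest step length in grid units. After a constant number of epochs, and until the error becomes constant, every rounding rule has worst-case generalization error $\Omega(Tb\kappa^2/n^2)$ for $b\le n/\kappa^2$ and $\Omega(T\ln\kappa/n)$ for $b=n$. We also find the rate in between. These lower bounds hold even for convex losses. Once $b\gtrsim\kappa^6\ln\kappa$, a simple rule attains them for nonconvex and nonsmooth losses in every dimension. Rounding each coordinate separately is exponentially worse: $\kappa^2$ must be replaced by $2^{\kappa^2}$ for flooring and by $2^{4\kappa^2}$ for rounding to nearest, and these rates are also tight.

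## 1 Introduction

A basic task of learning theory is to say how long a training algorithm can reuse its data before it overfits. Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $\mathcal R(w,z)\in[0,1]$ be the error of the parameter $w\in\mathbb R^d$ on the example $z$. We write $\mathcal R(W,S)$ and $\mathcal R(W,\mathcal D)$ for the training and testing errors of an output $W$, averaged over the randomness of the algorithm. Fast-rate PAC-Bayesian bounds control
$$\mathcal R(W,\mathcal D)-c_0\,\mathcal R(W,S)$$
for a fixed $c_0>1$. We call this quantity the generalization error throughout.

For nonconvex losses, most bounds that follow the training trajectory rely on Gaussian noise. Luo et al. (2022) showed that finite precision can serve the same purpose. Their Floored Gradient Descent (FGD) computes the gradient on a prior subset $S_J$ exactly and rounds only the remainder. Its bound scales as $T/n$, against $T/n^2$ for Gradient Langevin Dynamics (GLD). They close by proposing to round the full gradient, and they hope that independence from $J$ will let a concentration argument tighten the bound.

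In this paper, we determine how far this proposal can go. The answer depends on how many cells of the rounding rule meet at one point. This number is exponential for the cubic grid. Other rules have a much smaller number, and Lebesgue's covering theorem limits how small it can be.

### 1.1 Prior work

Let $\gamma$ be the learning rate, $\varepsilon$ the precision, $L$ a bound on the gradient norms, and $\kappa=\gamma L/\varepsilon$.

**Finite precision.** For FGD and its stochastic version, Luo et al. (2022) prove a bound with main term $\frac{\ln(dT)}{n}\sum_t(\gamma/\varepsilon)^2\|\mathbf g_t\|^2$. Here $\mathbf g_t$ is the difference between the gradient and its estimate from $S_J$. In the worst case this is $O(T\kappa^2\ln(dT)/n)$. For GLD with noise level $\varepsilon$, their main term is $T\kappa^2/n^2$. Shin and Park (2026) study nearest and stochastic rounding for smooth convex losses. They bound stability and the gap in the loss itself, and do not optimize over rules.

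**Adaptive data analysis.** Suppose each step has at most $Y$ possible outcomes. Description length then gives the rate $T\ln Y/n$ (Dwork et al., 2015), and the subsampling theorem of Blanc (2023) gives $TbY/n^2$. For rounded gradients $Y\ge\binom d{\lfloor\kappa^2\rfloor}$, so both bounds depend on the dimension. Cohen et al. (2026) show that every deterministic mechanism for scalar queries fails after $O(n\log n)$ queries. Their mechanisms are more general than ours, but their result does not give the dependence on precision or batch size.

### 1.2 Our contributions

A *rounding rule* is any Borel map $Q:\mathbb R^d\to\mathbb Z^d$ with $\|Q(x)-x\|_\infty<1$ for all $x$. We study Rounded SGD:
$$W_t\gets W_{t-1}-\varepsilon\, Q\big(\gamma\nabla f(W_{t-1},S_{B_t})/\varepsilon\big).\tag{RSGD}$$
The batches $B_t$ are independent uniform $b$-subsets of $[n]$, and $W_0$ is fixed. The case $b=n$ is rounded GD. Define
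$$\mathcal E(Q)=\sup\ \mathbb E_S\big[\mathcal R(W_T,\mathcal D)-c_0\mathcal R(W_T,S)\big],$$
where the supremum is over $\mathcal D$, $\mathcal R$, $W_0$ and all losses with $\|\nabla f\|\le L$. With $p=b/n$, let
$$\Lambda(M)=\min\Big\{pM,\ 1+\frac{\ln M}{\ln(2/p)}\Big\},\qquad \Psi(M)=\min\Big\{1,\ \frac{T\Lambda(M)}n\Big\}.$$
We write floor for rounding toward zero and near for rounding to nearest. The rule gap is given in Definition 4.1.

**Theorem 1.1.** *Fix $c_0>1$. There is a constant $C$ such that the following holds. If $\kappa\ge4$, $d\ge4\kappa^2T$, $T\ge Cn/b$ and $C\kappa^6\ln\kappa\le b\le n$, then*
$$\inf_Q\mathcal E(Q)\asymp\mathcal E(\mathrm{gap})\asymp\Psi(\kappa^2),\qquad \mathcal E(\mathrm{floor})\asymp\Psi(2^{\kappa^2}),\qquad \mathcal E(\mathrm{near})\asymp\Psi(2^{4\kappa^2}).$$
*The implied constants depend only on $c_0$.*

The two extreme regimes are as follows, with every entry capped at 1.

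| Rule | $M$ | Minibatch, $b\le n/M$ | Full batch |
|---|---|---|---|
| near | $2^{4\kappa^2}$ | $Tb\,2^{4\kappa^2}/n^2$ | $T\kappa^2/n$ |
| floor | $2^{\kappa^2}$ | $Tb\,2^{\kappa^2}/n^2$ | $T\kappa^2/n$ |
| gap (optimal) | $\kappa^2$ | $Tb\,\kappa^2/n^2$ | $T\ln\kappa/n$ |

We add four remarks.

1. For full batches, the factor $\kappa^2\ln(dT)$ of FGD can be reduced to $\ln\kappa$, and no rule reduces it further. Removing $J$ does not by itself give a $1/n^2$ rate.
2. Minibatch noise does give a $1/n^2$ rate. For $b\le n/\kappa^2$, the best rule is worse than the GLD term by a factor of order $b$.
3. In the hard instances, $\sum_t\|\mathbf g_t\|^2$ is arbitrarily small. So no rule inherits the gradient-difference bound of FGD (Remark 5.7).
4. The lower bounds hold for every $b$, and the upper bounds for every $T$ and $d$. Some polynomial condition on $b$ is necessary for them to match (Proposition 5.8). A condition on $T$ is also necessary: undrawn examples are fresh, so $\mathcal E(Q)\le0$ when $Tb/n\le1-1/c_0$.

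**Why does the geometry matter?** Suppose all gradients lie near a point where $M$ cells meet. A single example can then select a cell by an arbitrarily small push, and so write its name into the parameter. In a large batch, many examples push at once and their pushes add up. The main difficulty is to decode such sums when nothing is known about the shapes of the cells.

## 2 Other Related Work

**Langevin dynamics.** Trajectory bounds with Gaussian noise were developed by Mou et al. (2018), Negrea et al. (2019) and Li et al. (2020). Harel et al. (2025) give a time-uniform bound for the diffusion.

**Geometry of rounding.** Hoza and Klivans (2018) shift a vector before rounding it, so that each small ball has at most $d+1$ images. The rule gap is a dimension-free version of their scheme. Vander Woude et al. (2022, 2023) study such secluded partitions, and Proposition 5.8 uses their volume argument. Lemma 5.5 follows the topological lower bounds for replicability of Chase et al. (2023) and Dixon et al. (2023). Our new step is to turn it into memorization at the optimal rate.

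**Extracting examples.** Abbe et al. (2021) extract training examples from sufficiently precise gradients. Giving each element of a small group its own message is a standard device in distributed estimation (see Acharya et al., 2021). Our convex loss is of the type introduced by Nemirovski and Yudin (1983) and used for stability lower bounds by Bassily et al. (2020).

## 3 Preliminaries

**Notations.** We assume $\kappa\ge4$ and write $\mathbb B=\{x\in\mathbb R^d:\|x\|\le\kappa\}$. At a parameter $w$, the scaled gradients are $x_i=\gamma\nabla f(w,z_i)/\varepsilon\in\mathbb B$. Their mean over $A\subseteq[n]$ is $x_A$, and $\bar x=x_{[n]}$. For nonsmooth losses, $\nabla f$ is any fixed choice of subgradient. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $c_0$.

We use the following known results.

**Lemma 3.1** (Lebesgue's covering theorem; see Hurewicz and Wallman, 1941). *Suppose finitely many relatively open sets cover a $k$-dimensional cube, and none meets two opposite faces. Then some point lies in at least $k+1$ of them.*

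This follows from the usual version for closed sets by shrinking the cover.

**Lemma 3.2** (Gaussian hypercontractivity; see O'Donnell, 2014). *Let $X,X'$ be $r$-correlated standard Gaussian vectors, with $0\le r\le1$. For Borel sets $A,A'$,*
$$\Pr[X\in A,\ X'\in A']\le\big(\Pr[X\in A]\Pr[X'\in A']\big)^{1/(1+r)}.$$

**Lemma 3.3** (Catoni, 2007). *Let the prior $\Pi$ be independent of $Z\sim\mathcal D^{n'}$, let $\eta>0$, and put $C_\eta=1/(1-e^{-\eta})$. With probability at least $1-\delta$, every distribution $\hat\Pi$ satisfies*
$$\mathcal R(\hat\Pi,\mathcal D)\le\eta C_\eta\mathcal R(\hat\Pi,Z)+C_\eta\frac{\mathrm{KL}(\hat\Pi\|\Pi)+\ln(1/\delta)}{n'}.$$

**Concentration inequality.** Our upper bounds use a radius $\rho\in(0,1]$ such that
$$\tau:=\exp\Big(-\frac{b\rho^2}{96\kappa^2}\Big)\le\frac1{2b}.\tag{1}$$
This implies $b\ge48\kappa^2/\rho^2$, and hence $2\kappa/b\le\rho/2$.

**Lemma 3.4.** *Assume (1). If $A$ is a uniform subset of $[n]$ of size $m\ge b/3$, then $\Pr[\|x_A-\bar x\|>\rho/2]\le\tau$.*

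*Proof.* We have $\mathbb E\|x_A-\bar x\|\le\kappa/\sqrt m\le\rho/4$. Swapping one element of $A$ changes the norm by at most $c=2\kappa/m$. McDiarmid's inequality without replacement (Luo et al., 2022, Lemma 3.3) bounds the probability of exceeding the mean by $u$ by $\exp(-2u^2/(mc^2))$. Take $u=\rho/4$. ∎

## 4 The Order of a Rounding Rule

Let $Q[x,\rho]=\{Q(x'):x'\in\mathbb B,\ \|x'-x\|\le\rho\}$. The *order* of $Q$ at radius $\rho$ is
$$M_Q(\rho)=\max_{x\in\mathbb B}|Q[x,\rho]|.$$

**Definition 4.1** (Gap rounding). For $\theta\in[0,\frac12]$, let $Q_\theta(x)_i=\mathrm{sign}(x_i)\lfloor|x_i|+\theta\rfloor$. The level sets of $\theta\mapsto Q_\theta(x)$ are intervals. Define $\mathrm{gap}(x)$ as the value on the longest one, taking the first in case of a tie.

Thus gap uses one threshold for all coordinates, chosen between flooring ($\theta=0$) and rounding to nearest ($\theta=\frac12$). It can be computed with one sort.

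**Lemma 4.2.** *At radius $\rho_0=1/(20\kappa^2)$, the orders of floor, near and gap are at most $2^{\kappa^2+2}$, $2^{4\kappa^2+2}$ and $4\kappa^2+1$, respectively.*

*Proof.* Fix $x\in\mathbb B$. On the $\rho_0$-ball around $x$, each coordinate of floor or near takes at most two values. For floor, it takes two only if $|x_i|\ge1-\rho_0$. There are at most $\kappa^2/(1-\rho_0)^2\le\kappa^2+2$ such coordinates. For near, the condition is $|x_i|\ge\frac12-\rho_0$, and the count is at most $4\kappa^2+2$.

For gap, only coordinates with $|x_i|\ge\frac12$ can change with $\theta$, and each changes at most once. So every point of $\mathbb B$ has at most $4\kappa^2+1$ intervals, and the longest has length greater than $2\rho_0$.

Let $x'\in\mathbb B$ satisfy $\|x'-x\|\le\rho_0$, and let $\theta$ be the midpoint of the interval selected for $x'$. Then
$$\lfloor|x'_i|+\theta-\rho_0\rfloor\le\lfloor|x_i|+\theta\rfloor\le\lfloor|x'_i|+\theta+\rho_0\rfloor,$$
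and the outer terms are equal. Where they are nonzero, $|x'_i|\ge\frac12$, so $x_i$ and $x'_i$ have the same sign. Hence $\mathrm{gap}(x')=Q_\theta(x)$, which is one of at most $4\kappa^2+1$ values determined by $x$. ∎

## 5 Lower Bounds

A rule is *coordinatewise* if $Q(x)_i=\phi(x_i)$ for some function $\phi$.

**Theorem 5.1.** *Let $1\le b\le n$, $d\ge4\kappa^2T$ and $T\ge Cn/b$, where $C=C(c_0)$.*

*(a) Every rounding rule satisfies $\mathcal E(Q)\gtrsim\Psi(\kappa^2)$.*

*(b) Every coordinatewise rule satisfies $\mathcal E(Q)\gtrsim\Psi(2^{\kappa^2})$. Moreover, $\mathcal E(\mathrm{near})\gtrsim\Psi(2^{4\kappa^2})$.*

*The hard instances have a convex loss and a binary classification risk.*

**From codes to overfitting.** Fix $\alpha\in(0,\frac16]$ with $27c_0\alpha\ln(e/\alpha)\le\frac14$. Given $q$ symbols, make $b$ independent draws. Each draw equals each symbol with probability $\alpha/n$, and is blank otherwise. Let $a\in\mathbb Z_{\ge0}^q$ count the symbols drawn, and let $|a|=\sum_ja_j$. The *load* is $\lambda=\mathbb E|a|=\alpha pq$, and we require $\lambda\le b/2$.

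A *block* is a set of $k+1\le4\kappa^2$ coordinates, the first of which is its *clock*. A vector is *admissible* if it lies in $\mathbb B$, is nonnegative, is supported on the block, and has clock entry 1.

**Definition 5.2** (Code). A code of load $\lambda$ on a block consists of vectors $v,u_1,\dots,u_q$ and a decoder $D:\mathbb Z^d\to2^{[q]}$. The vectors $v$ and $v+bu_j$ must be admissible, and
$$\mathbb E_a\Big|D\Big(Q\big(v+\textstyle\sum_ja_ju_j\big)\Big)\ \triangle\ \mathrm{supp}(a)\Big|\le48\alpha\lambda.$$

**Lemma 5.3.** *Suppose $T\ge T_0:=\lceil\ln(1/\alpha)/p\rceil$, and each of $T$ disjoint blocks has a code of load $\lambda$. Then $\mathcal E(Q)\gtrsim\min\{1,T\lambda/n\}$.*

*Proof.* Let $(v_t,u_{t,j},D_t)$ be the code on block $t$, and put $G=\lfloor\min\{T/T_0,\ b/(2\lambda)\}\rfloor\ge1$.

*Data.* Each feature $(g,j)\in[G]\times[q]$ occurs with each label $\pm1$ with probability $\alpha/n$. The remaining mass is on one dummy feature with label $+1$. Since $T_0p\le\ln(e/\alpha)$, the non-dummy mass $\omega=2G\lambda/b$ satisfies
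$$\min\Big\{\frac{T\lambda}{n\ln(e/\alpha)},\ \frac12\Big\}\le\omega\le1.$$

*Loss.* Assign disjoint sets of $T_0$ steps to the groups $g\in[G]$. Put $x_t(z)=v_t+bu_{t,j}$ if step $t$ is assigned to $g$ and $z$ is $(g,j)$ with label $-1$. Otherwise put $x_t(z)=v_t$. Let $W_0=0$ and
$$f(w,z)=\frac\varepsilon\gamma\max_{t\in[T]}\Big\{\langle x_t(z),w\rangle-\frac{\varepsilon t}{2T}\Big\}.$$
This loss is convex and $L$-Lipschitz.

We claim that at $W_{t-1}$ the maximum is attained only at index $t$, for every $z$. By induction, $W_{t-1}=-\varepsilon\sum_{r<t}Y_r$, where $Y_r$ is the rounding of an admissible vector on block $r$. Every rule fixes integer entries and preserves nonnegativity. So $Y_r$ is nonnegative, is supported on block $r$, and has clock entry 1. This gives $\langle x_r(z),Y_r\rangle\ge1$. The terms with $r<t$ are therefore below $-\varepsilon$, while those with $r\ge t$ equal $-\varepsilon r/(2T)$. The claim follows.

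At a step assigned to $g$, we thus have $Y_t=Q(v_t+\sum_ja_{t,j}u_{t,j})$, where $a_{t,j}$ counts the negative examples with feature $(g,j)$ in the batch. Since $S_{B_t}\sim\mathcal D^b$, the vector $a_t$ has the law used in Definition 5.2.

*Classifier.* Read each $Y_t$ from block $t$ of the parameter. Predict $-1$ on $(g,j)$ if $j\in D_t(Y_t)$ for some step $t$ assigned to $g$. Predict $+1$ in all other cases. The testing error is exactly $\omega/2$.

A training example with feature $(g,j)$ is classified correctly unless one of the following occurs.

1. Another training example has the same feature. This has probability at most $2\alpha$.
2. It is in none of the batches assigned to $g$. This has probability $(1-p)^{T_0}\le\alpha$.
3. Its feature is unique in $S$, and $j\in D_t(Y_t)\triangle\mathrm{supp}(a_t)$ at a step assigned to $g$.

The expected number of examples of the third kind is at most $48\alpha\lambda GT_0=24\alpha T_0p\,n\omega$. Hence
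$$\mathbb E\,\mathcal R(W_T,S)\le27\alpha\ln(e/\alpha)\,\omega\le\frac{\omega}{4c_0},$$
and $\mathcal E(Q)\ge\omega/4$. ∎

**Constructing codes.** When symbols are rare, it is enough to give each its own cell.

**Lemma 5.4.** *If $Q(v),Q(v+u_1),\dots,Q(v+u_q)$ are distinct, some decoder has expected error at most $\frac32\lambda^2$. If also $pq\le3$ and the vectors $v$, $v+bu_j$ are admissible, this gives a code.*

*Proof.* Decode $Q(v+u_j)$ as $\{j\}$, and everything else as $\emptyset$. An error needs $|a|\ge2$, and then its size is at most $|a|+1\le\frac32|a|(|a|-1)$. Since $|a|$ is binomial, the expectation is at most $\frac32\lambda^2$. If $pq\le3$, then $\lambda\le3\alpha\le b/2$. ∎

For the rest of this section, let $k=\lfloor\kappa^2/10\rfloor\ge\kappa^2/20$. We fix the clock entry of a block at 1 and identify its other entries with $\mathbb R^k$. Since $1+9k\le\kappa^2$, all points of $[0,3]^k$ are admissible. Let $\mathcal K=[\frac14,\frac{11}4]^k$ and $\xi\sim\mathcal N(0,I_k)$.

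**Lemma 5.5.** *For every rule, every integer $s\ge1$ and every sufficiently small $\sigma>0$, there is $v\in\mathcal K$ such that*
$$\Pr\big[Q(v+\sigma\sqrt i\,\xi)=y\big]\le\frac s{k+1}\qquad\text{for all }y\in\mathbb Z^d,\ i\in[s].$$

*Proof.* The function $F_y(v)=\frac1s\sum_{i=1}^s\Pr[Q(v+\sigma\sqrt i\,\xi)=y]$ is continuous. So the sets $U_y=\{v\in\mathcal K:F_y(v)>1/(k+1)\}$ are relatively open. Since $\sum_yF_y=1$, each point lies in at most $k$ of them.

Take $\sigma$ so small that $\Pr[\|\sigma\sqrt s\,\xi\|_\infty>\frac14]<1/(k+1)$. If $v\in U_y$, then some point within $\ell_\infty$-distance $\frac14$ of $v$ rounds to $y$, so $\|v-y\|_\infty<\frac54$. Hence only finitely many $U_y$ are nonempty, and none meets opposite faces of $\mathcal K$. By Lemma 3.1 they do not cover $\mathcal K$. Any uncovered point has the required property. ∎

The next lemma is the main step. At this point $v$, sums of many random pushes can be decoded, whatever the cells look like.

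**Lemma 5.6.** *There is a load $\lambda\gtrsim\min\{b,\Lambda(k)\}$ such that every rule has a code of load $\lambda$ on every block of size $k+1$.*

*Proof.* Let $\lambda^*=c\min\{b,\ln k/\ln(2/p)\}$, where $c=c(\alpha)\le\frac12$ is chosen below.

*Case 1: $\lambda^*<2/\alpha$.* Here $\min\{b,\Lambda(k)\}\lesssim\min\{pk,1\}$. Apply Lemma 5.5 with $s=1$, taking $\sigma$ so small that $\Pr[\|\sigma\xi\|_\infty\le1/(4b)]>k/(k+1)$. Then $Q$ takes at least $k+1$ values within $\ell_\infty$-distance $1/(4b)$ of $v$. Lemma 5.4 with $q=\min\{k,\lceil1/p\rceil\}$ gives a code of load at least $\alpha\min\{pk,1\}$.

*Case 2: $\lambda^*\ge2/\alpha$.* Take $q=\lfloor\lambda^*/(\alpha p)\rfloor$. Then $1/\alpha\le\lambda^*/2\le\lambda\le\lambda^*\le b/2$, so the load has the required size. Put
$$s=\lfloor3\lambda\rfloor,\qquad\mathcal A=\{a\in\mathbb Z_{\ge0}^q:1\le\|a\|^2\le s\}.$$
Since $1+q/s\le1/(\alpha p)$, we have $|\mathcal A|\le\binom{q+s}s\le(e/(\alpha p))^{3\lambda}$.

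Let $u_j=\sigma\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Take $\sigma$ so small that Lemma 5.5 applies and $\Pr[\max_j\|bu_j\|_\infty>\frac14]<\frac12$. Let $v$ be the point from that lemma, and write $Y_a=Q(v+\sum_ja_ju_j)$. On input $y$, the decoder returns the support of the first $a'\in\mathcal A$ with $Y_{a'}=y$, or $\emptyset$ if there is none.

Call $a,a'\in\mathcal A$ *far* if their supports differ in more than $2\alpha s$ places. Then one of them has at least an $\alpha$-fraction of its squared norm outside the support of the other. So
$$0\le r:=\frac{\langle a,a'\rangle}{\|a\|\|a'\|}\le\sqrt{1-\alpha},\qquad\frac{1-r}{1+r}\ge\frac\alpha4.$$
The vectors $\sum_ja_j\xi_j/\|a\|$ and $\sum_ja'_j\xi_j/\|a'\|$ are $r$-correlated standard Gaussians. Let $\mu,\mu'$ be the laws of $Y_a,Y_{a'}$. By Lemma 5.5, their atoms are at most $s/(k+1)$. Lemma 3.2 and $\sum_y\sqrt{\mu(y)\mu'(y)}\le1$ give
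$$\Pr_u[Y_a=Y_{a'}]\le\sum_y\big(\mu(y)\mu'(y)\big)^{\frac1{1+r}}\le\Big(\frac s{k+1}\Big)^{\frac{1-r}{1+r}}\le s\,k^{-\alpha/4}.$$
Now use $s\le e^{3\lambda}$ and $\ln k\ge(\lambda/c)\ln(2/p)$. A fixed $a\in\mathcal A$ collides with some far $a'$ with probability at most
$$\exp\Big(\lambda\Big[3\ln\frac{e^2}{\alpha p}-\frac\alpha{4c}\ln\frac2p\Big]\Big)\le e^{-\lambda}\le\alpha.$$
The first inequality holds for all $p\in(0,1]$ if $c(\alpha)$ is small enough. So for each $a\in\mathcal A$, the expected decoding error is at most $2\alpha s+2s\alpha\le12\alpha\lambda$.

It remains to treat $a\notin\mathcal A$. We have $\mathrm{Var}|a|\le\lambda$ and
$$\mathbb E\big[\|a\|^2-|a|\big]=b(b-1)q(\alpha/n)^2\le\alpha\lambda.$$
If $0<|a|\le2\lambda$ and $\|a\|^2-|a|\le\lambda$, then $a\in\mathcal A$. Chebyshev's and Markov's inequalities therefore give $\Pr[a\notin\mathcal A]\le1/\lambda+\alpha\le2\alpha$. The error is always at most
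$$|a|+s\le5\lambda+2(|a|-\lambda)^2/\lambda.$$
So this event contributes at most $10\alpha\lambda+2\le12\alpha\lambda$.

Averaged over $u$ and $a$, the error is thus at most $24\alpha\lambda$. With probability at least $\frac12$ over $u$, its average over $a$ is at most $48\alpha\lambda$. With probability greater than $\frac12$, all $v+bu_j$ are admissible. Some choice of $u$ has both properties. ∎

*Proof of Theorem 5.1(a).* Apply Lemma 5.6 on $T$ disjoint blocks, and then Lemma 5.3. The minimum with $b$ can be dropped because $Tb/n\ge1$. Finally, $\Lambda(k)\asymp\Lambda(\kappa^2)$, since changing $M$ by a constant factor changes $\Lambda(M)$ by at most a constant factor. ∎

**Remark 5.7.** The vectors $u_j$ above can be made arbitrarily short, with $d$ and $T$ fixed. At every visited parameter, all scaled gradients are then within $2b\max_j\|u_j\|$ of each other. So $\sum_t\|\mathbf g_t\|^2$ is arbitrarily small for every $J$, while the lower bound is unchanged.

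For small batches, every rule pays an exponential factor.

**Proposition 5.8.** *Under the assumptions of Theorem 5.1, every rule satisfies*
$$\mathcal E(Q)\gtrsim\min\Big\{1,\ \frac Tn,\ \frac{Tb}{n^2}\,e^{\kappa^2/(1000b)}\Big\}.$$

So the rate $\Psi(\kappa^2)$ cannot hold in general when $b\ll\kappa^2/\ln\kappa$. Theorem 5.1(b) and Proposition 5.8 are proved in Appendix A.

## 6 Matching Upper Bounds

In this section we assume (1) and let $M\ge M_Q(\rho)$. Theorems 6.1 and 6.2 are proved in Appendix B.

The first bound carries out the plan of Luo et al. (2022). Since RSGD does not depend on $J$, the gradient difference concentrates, and a discrete prior built from $S_J$ can list the $M$ likely updates. As in Blanc (2023), the prior weights them by smoothed frequencies.

**Theorem 6.1.** *With probability at least $1-\delta$ over $S$,*
$$\mathcal R(W_T,\mathcal D)-c_0\mathcal R(W_T,S)\lesssim\frac{T\ln(1+2pM)+\ln(2/\delta)}n+T\tau.$$

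The last term is absorbed by the first when $b\ge192(\kappa/\rho)^2\ln n$. The factor $\ln(1+2pM)$ has order $\Lambda(M)$ when $pM\le1$ or $p>\frac12$. In between, it can be too large by a factor of order $\ln(1/p)$, because describing a batch member's index costs about that many bits. A leave-one-out argument, in the spirit of Feldman and Steinke (2018) but with Hellinger distance, removes this factor.

**Theorem 6.2.** *If $p\le\frac12$, then*
$$\Big|\sqrt{\mathbb E\,\mathcal R(W_T,\mathcal D)}-\sqrt{\mathbb E\,\mathcal R(W_T,S)}\Big|\le28\sqrt{\frac{T\Lambda(M)}n}.$$

*Proof of Theorem 1.1.* The lower bounds are Theorem 5.1. For the upper bounds, take $\rho=\rho_0$ and $M$ from Lemma 4.2. The assumption on $b$ gives (1).

If $p\le\frac12$, use Theorem 6.2 and the inequality $x^2-c_0y^2\le\frac{c_0}{c_0-1}(x-y)^2$. If $p>\frac12$, then $\tau\le1/n$ and $1+\ln(1+2pM)\lesssim\Lambda(M)$, so it suffices to integrate the tail bound of Theorem 6.1. In both cases, $\mathcal E(Q)\le1$ holds trivially. ∎

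## 7 Conclusion

We have found the optimal worst-case generalization error of gradient methods that round the batch gradient deterministically. Gap rounding attains it, and coordinatewise rules are exponentially worse in the precision parameter.

Several questions remain. We have not determined the optimum for $b\ll\kappa^6\ln\kappa$. Our tightness statements concern $c_0>1$, and we do not claim them for $c_0=1$. The lower bounds do not cover rules that keep an internal state, such as error feedback, or that inspect individual gradients. Finally, the hard instances pair the loss with a designed classifier, which the framework of Luo et al. (2022) permits. Better bounds may hold under assumptions linking the loss to the risk.

## A Omitted Proofs in Section 5

*Proof of Theorem 5.1(b).* On $[0,1]$ the function $\phi$ takes values in $\{0,1\}$, with $\phi(0)=0$ and $\phi(1)=1$. So there are arbitrarily close points $0\le\beta_0<\beta_1\le1$ with $\phi(\beta_0)=0$ and $\phi(\beta_1)=1$.

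Take $k=\lfloor\kappa^2\rfloor-2$. For near we have $\beta_0\le\frac12$, and we take $k=\lfloor4\kappa^2\rfloor-8$ instead. In both cases $v=(1,\beta_0,\dots,\beta_0)$ satisfies $\|v\|^2\le\kappa^2-1$. Put
$$\ell=\min\{k,\lceil\log_2(1+1/p)\rceil\},\qquad\nu=\min\{b,\lfloor k/\ell\rfloor\}.$$
Choose $\nu$ disjoint sub-blocks of $\ell$ non-clock coordinates. Each nonzero $0/1$ vector $e$ supported on one sub-block gives a symbol, with push $(\beta_1-\beta_0)e$. If $\beta_1-\beta_0$ is small, the admissibility conditions hold.

Each sub-block has load $\lambda_1=\alpha p(2^\ell-1)\le3\alpha$, so $\lambda=\nu\lambda_1\le b/2$. Since the rule is coordinatewise, the sub-blocks can be decoded separately by Lemma 5.4. The total error is at most $\frac32\nu\lambda_1^2\le\frac92\alpha\lambda$, so we have a code.

If $\ell=k$, then $\lambda\ge\alpha p2^{k-1}$. Otherwise $\lambda\ge\alpha\nu$, while $\ell\le2\log_2(2/p)$ and $\lfloor k/\ell\rfloor\ge(1+k/\ell)/3$. In both cases $\lambda\gtrsim\min\{b,\Lambda(2^k)\}$. Lemma 5.3 completes the proof, as in part (a). ∎

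*Proof of Proposition 5.8.* Let $k=\lfloor\kappa^2/10\rfloor$ and $h=1/(8b)$. Each cell $C_y=\mathcal K\cap Q^{-1}(y)$ has volume at most $2^k$. By the Brunn–Minkowski inequality,
$$\mathrm{vol}\big(C_y+(-h,h)^k\big)\ge(1+h)^k\,\mathrm{vol}(C_y).$$
These enlarged cells lie in a cube of side $\frac52+2h$. So some point $v$ lies in $M'$ of them, where
$$M'\ge\Big(\frac{1+h}{1+4h/5}\Big)^k\ge e^{kh/6}\ge e^{\kappa^2/(1000b)}.$$
In particular $M'\ge2$. The rule takes at least $M'$ values at points $v+u$ with $\|u\|_\infty<h$, and all such $u$ satisfy $v+bu\in[0,3]^k$. Apply Lemma 5.4 with $q=\min\{\lceil e^{\kappa^2/(1000b)}\rceil-1,\lceil1/p\rceil\}$ on each block, and then Lemma 5.3. ∎

## B Omitted Proofs in Section 6

*Proof of Theorem 6.1.* Let $m=\lfloor n/2\rfloor$ and $N=\lfloor m/b\rfloor$, so that $1/(N+1)\le2p$. Draw independent uniform $b$-subsets $B'_1,\dots,B'_N$ of $[n]$, and a uniform $m$-subset $J$ containing their union. By symmetry, $J$ is uniform. Let $I=[n]\setminus J$, and write $\mathbb E_J$ for expectation over all these sets with $S$ fixed.

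*The prior.* At a parameter $w$, let $N_w(y)$ count the indices $j$ with $Q(x_{B'_j})=y$. The prior process draws its update from $Q[x_J,\rho]$, with probabilities proportional to $N_w(y)+1$. It depends on $S$ only through $S_J$. Each listed $y$ has probability at least $(N_w(y)+1)/(N+M)$.

*The posterior.* Let $P_w$ be the law of the true update, and let $\mathcal Y_w=Q[\bar x,\rho/2]$. By Lemma 3.4, $P_w(\mathcal Y_w)\ge1-\tau$. Let $\tilde W$ be the process with update laws $\tilde P_w=P_w(\cdot\mid\mathcal Y_w)$. It is independent of the sets drawn above.

Call $w$ *bad* if $\|x_J-\bar x\|>\rho/2$. If $w$ is not bad, then $\mathcal Y_w\subseteq Q[x_J,\rho]$. Let $\hat W$ follow $\tilde W$ until it reaches a bad parameter, and follow the prior from then on.

Let $V$ be the total variation distance between the laws of $\hat W_T$ and $W_T$. Conditioning costs at most $\tau$ per step, and each fixed $w$ is bad with probability at most $\tau$. Hence $\mathbb E_JV\le2T\tau$.

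*The divergence.* Let $K$ be the KL divergence of $\hat W_T$ from the prior. The chain rule gives $K\le\sum_t\mathbb E\,\Phi(\tilde W_{t-1})$, where
$$\Phi(w)=\sum_{y\in\mathcal Y_w}\tilde P_w(y)\ln\frac{\tilde P_w(y)(N+M)}{N_w(y)+1}.$$
Here we used $\Phi\ge0$, which holds because $\sum_{y\in\mathcal Y_w}(N_w(y)+1)\le N+M$.

For fixed $w$, the count $N_w(y)$ is $\mathrm{Bin}(N,P_w(y))$. So $\mathbb E_J[1/(N_w(y)+1)]\le1/((N+1)P_w(y))$. Jensen's inequality gives
$$\mathbb E_JK\le T\ln\frac{N+M}{(N+1)(1-\tau)}\le T\ln(1+2pM)+2T\tau.$$

*Removing $J$.* Choose $\eta$ with $\eta C_\eta=\beta:=\sqrt{c_0}$. Apply Lemma 3.3 to $S_I$, conditionally on $S_J$ and the index sets. With probability at least $1-\delta'$,
$$\mathcal R(W_T,\mathcal D)\le X+\frac{2C_\eta\ln(1/\delta')}n,\qquad X:=\beta\mathcal R(W_T,S_I)+(1+\beta)V+\frac{2C_\eta K}n.$$
For every $S$, Markov's inequality gives $X\le\beta\,\mathbb E_JX$ with probability at least $1-1/\beta$. So the samples $S$ with
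$$\mathcal R(W_T,\mathcal D)>\beta\,\mathbb E_JX+2C_\eta\ln(1/\delta')/n$$
have probability at most $\delta'/(1-1/\beta)$. Take $\delta'=(1-1/\beta)\delta$ and use $\mathbb E_J\mathcal R(W_T,S_I)=\mathcal R(W_T,S)$. ∎

For Theorem 6.2, we first bound what one update reveals about membership in the batch.

**Lemma B.1.** *Assume (1) and $p\le\frac12$. Fix $x_1,\dots,x_n\in\mathbb B$, let $B$ be a uniform $b$-subset, and let $Y=Q(x_B)$. Put $\pi_i(y)=\Pr[i\in B\mid Y=y]$ and $\Delta(y)=\sum_i(\pi_i(y)-p)^2$. Then $\mathbb E\,\Delta(Y)\le4\Lambda(M)$.*

*Proof.* Let $P$ be the law of $Y$, and let $\mathcal Y=Q[\bar x,\rho]$, so $|\mathcal Y|\le M$.

*First bound on $\mathcal Y$.* The covariance matrix of the indicator vector $\mathbf 1_B$ has norm $p(1-p)\frac n{n-1}\le p$. For any unit vector $e$,
$$P(y)\sum_ie_i(\pi_i(y)-p)=\mathrm{Cov}\big(\mathbf 1[Y=y],\langle e,\mathbf 1_B\rangle\big)\le\sqrt{P(y)\,p}.$$
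So $P(y)\Delta(y)\le p$, and $\mathcal Y$ contributes at most $pM$.

*Second bound on $\mathcal Y$.* If the numbers $t_i$ all have the same sign, then
$$P(y)\,e^{\sum_it_i\pi_i(y)}\le\mathbb E\,e^{\sum_{i\in B}t_i}\le\prod_i(1-p+pe^{t_i}).$$
The first step is Jensen's inequality. For $t_i\ge0$, the second follows by expanding $\prod_i(1+(e^{t_i}-1)\mathbf 1[i\in B])$ and using $\Pr[A\subseteq B]\le p^{|A|}$. For $t_i\le0$, apply the same argument to the complement of $B$.

Optimize over each sign separately and add the results. With $\mathrm{kl}$ the binary divergence, this gives
$$\sum_i\mathrm{kl}(\pi_i(y)\|p)\le2\ln(1/P(y)).$$
The refined Pinsker inequality of Ordentlich and Weinberger (2005) states that
$$\mathrm{kl}(\pi\|p)\ge\frac{\ln((1-p)/p)}{1-2p}(\pi-p)^2,$$
with coefficient 2 at $p=\frac12$. The coefficient is at least $\ln(1/p)$, because $\ln(1-p)+2p\ln(1/p)$ is concave and vanishes at $0$ and $\frac12$. Hence $\Delta(y)\le2\ln(1/P(y))/\ln(1/p)$, and $\mathcal Y$ contributes at most $2\ln(M+1)/\ln(1/p)$.

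*Outputs outside $\mathcal Y$.* Since $\sum_i\pi_i(y)=b$, we have $\Delta(y)\le\sum_i\pi_i(y)^2\le b$. By Lemma 3.4, these outputs contribute at most $b\tau\le1$.

For a second estimate, let $\iota$ be a uniform element of $B$ and let $B^-=B\setminus\{\iota\}$. Given $B^-$, the index $\iota$ is uniform on $n-b+1$ values and determines $Y$. By Cauchy–Schwarz,
$$P(y)\sum_i\pi_i(y)^2=b^2\sum_i\frac{\Pr[\iota=i,Y=y]^2}{P(y)}\le b^2\,\mathbb E\sum_i\frac{\Pr[\iota=i,Y=y\mid B^-]^2}{\Pr[Y=y\mid B^-]}.$$
With $0/0=0$, the last sum is $1/(n-b+1)$ if some completion of $B^-$ gives $y$, and 0 otherwise.

All completions have means within $2\kappa/b\le\rho/2$ of $x_B$. So they give at most $M$ outputs, and they give one outside $\mathcal Y$ only if $\|x_B-\bar x\|>\rho/2$. The outputs outside $\mathcal Y$ therefore contribute at most $b^2M\tau/(n-b+1)\le pM$.

Altogether, using $\ln(1/p)\ge\frac12\ln(2/p)$,
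$$\mathbb E\,\Delta(Y)\le\min\Big\{2pM,\ 1+\frac{2\ln(M+1)}{\ln(1/p)}\Big\}\le4\Lambda(M).\qquad∎$$

*Proof of Theorem 6.2.* Fix $S$. Let $P_S$ be the law of the sequence of updates. Let $P_S^i$ be its law when every batch is drawn from $[n]\setminus\{i\}$, and put $H_i^2=\sum(\sqrt{P_S}-\sqrt{P_S^i})^2$. We need a subadditivity property of Hellinger distance (compare Jayram, 2009), which we prove directly.

At a given parameter, the likelihood ratio of one update is $(1-\pi_i(y))/(1-p)$. Let $\chi_{t,i}^2$ be its conditional variance at step $t$ under $P_S$. By Lemma B.1, $\sum_i\chi_{t,i}^2\le16\Lambda(M)$ for every history.

The likelihood ratio $Z_t$ of the first $t$ updates is a martingale under $P_S$. Let $\zeta$ be the first time it exceeds 2. Orthogonality of the increments gives
$$\mathbb E(Z_{\zeta\wedge T}-1)^2\le4\,\mathbb E\sum_t\chi_{t,i}^2.$$
If $\zeta>T$, then $(\sqrt{Z_T}-1)^2\le(Z_T-1)^2$. If $\zeta\le T$, the conditional expectation of $(\sqrt{Z_T}-1)^2$ at time $\zeta$ is at most $Z_\zeta+1\le3(Z_\zeta-1)^2$. Hence $H_i^2\le12\,\mathbb E\sum_t\chi_{t,i}^2$, and
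$$\sum_iH_i^2\le192\,T\Lambda(M).$$

Now let $S\sim\mathcal D^n$ and let $i$ be uniform on $[n]$. Let $\psi$ be any $[0,1]$-valued function of $S$, $i$ and the updates. By the triangle inequality in $L^2$, the values of $\sqrt{\mathbb E\psi}$ under $P_S$ and under $P_S^i$ differ by at most $\sqrt{192\,T\Lambda(M)/n}$.

Apply this to $\psi=\mathcal R(W_T,z_i)$ and to $\psi=\mathcal R(W_T,\mathcal D)$. Under $P_S^i$ these have the same expectation, since the run never uses $z_i$. Under $P_S$ their expectations are the expected training and testing errors. The theorem follows from $2\sqrt{192}\le28$. ∎
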